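# Restricted Isometries from Structurally-Subsampled Unitary Matrices with Pseudorandom Generating Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A structurally-subsampled unitary matrix is formed by splitting the rows of a $p\times p$ unitary matrix of coherence $\mu$ into $m$ blocks, adding the rows of each block with signs from a generating sequence, and keeping $n$ of the $m$ sums at random. Bajwa, Sayeed, and Nowak proved the restricted isometry property of order $S$ with $O(\mu^2S\log^3p\log^2S)$ rows and fully independent signs. We reduce both requirements at once. At fixed distortion, $t$-wise independence suffices for $t$ of order $\max\{\log p,\ \mu^2S^2\log^2p/m\}$, a quantity that does not depend on $n$. With $L=\log(2\mu^2S\log p)$, the number of rows is $O(\mu^2SL^2\log p)$ in general, and $O(\mu^2SL\log p)$ when $m\gtrsim(\mu^2S\log^4p)^{1+\gamma}$ for a fixed $\gamma>0$. The latter count is worst-case optimal for $\mu=1$ and $S$ a fixed power of $p$. The second term in $t$ is worst-case optimal when the block length exceeds $S^2$ by a fixed power of $p$. When $m\gtrsim\mu^2S^2\log p$, a suitable sequence can be computed from the unitary matrix in deterministic polynomial time, at the price of replacing $L$ by $\log m$. The row selection remains random throughout.**

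## I. INTRODUCTION

### A. Background

Uniform guarantees for sparse recovery are commonly derived from the following property of the sensing matrix.

*Definition 1:* A matrix $A\in\mathbb C^{n\times p}$ has the restricted isometry property, written $A\in RIP(S,\delta)$, if $\big|\|Ax\|_2^2-1\big|\le\delta$ for every $x$ in the set $\mathcal X$ of unit vectors with at most $S$ nonzero entries.

Random rows of a unitary matrix $U$ with bounded coherence $\mu_U=\sqrt p\max_{i,j}|u_{ij}|$ have this property once $n$ exceeds $S$ by logarithmic factors [2], [3]. At fixed distortion, Bourgain [4] obtained $O(S\log S\log^2p)$ rows, and Haviv and Regev [5] obtained $O(S\log^2S\log p)$. For $\mu_U=1$, Burstein, Iosevich, and Krause [6] recently reached $O(S\log(2S)\log(2ep/S))$, which matches the lower bound for Hadamard matrices in [7].

### B. Structurally-Subsampled Unitary Matrices

Multiple-antenna receivers and sub-Nyquist samplers observe sums of transform coefficients. Bajwa, Sayeed, and Nowak [1] modeled such systems as follows.

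*Definition 2:* Let $p=mk$, and write $y_{[i]}$ for the $i$-th block of $k$ consecutive entries of $y\in\mathbb C^p$. Given a unitary $U$ and a generating sequence $a\in\{\pm1\}^p$, draw an $n$-element set $\Omega\subseteq\{1,\dots,m\}$ uniformly and independently of $a$. The structurally-subsampled matrix $A$ is defined by
$$Ax=\sqrt{m/n}\,\big(a_{[i]}^{T}(Ux)_{[i]}\big)_{i\in\Omega}.$$

For independent signs, [1, Theorem 1] gives $A\in RIP(S,\delta)$ with probability at least $1-20\max\{e^{-c\delta^2z},p^{-1}\}$ when
$$n\ge Cz\mu_U^2S\log^3p\log^2S. \tag{1}$$
The case $n=m$ includes the random demodulator [8]. There the chaos method [9] gives $O(S\log^2S\log^2p)$ rows at bounded coherence and fixed distortion [10].

Two difficulties remain. First, mixing can enlarge entries by a factor $\sqrt{\log p}$, which costs a logarithm in sampling theorems based on the largest entry. Second, the signs must be shared between acquisition and reconstruction, so one would like to produce them from a short seed. Signs with short-range dependence were studied in [11], and the derandomized sign matrices of [12], [13] use seeds longer than $S$. We address both difficulties together.

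### C. Main Results

We measure coherence blockwise. With $\mathbf e_j$ the standard basis vectors, let
$$\mu=\sqrt m\,\max_{i,j}\|(U\mathbf e_j)_{[i]}\|_2,\qquad\text{so that}\qquad 1\le\mu\le\mu_U .$$
For $p\ge3$, $1\le S\le p$, and $\delta,\varepsilon\in(0,1)$, put
$$s=\mu^2S,\qquad \ell=\log\frac p\varepsilon,\qquad L=\log\frac{2s\ell}{\delta},\qquad t_*=\max\Big\{\ell,\ \frac{\mu^2S^2\ell^2}{\delta^2m}\Big\}.$$
A sequence is *$t$-wise independent* if any collection of at most $t$ of its entries consists of independent uniform signs.

*Theorem 1:* There is an absolute constant $c_1$ with the following property. Let $U$ be any unitary matrix, and let $a$ be $t$-wise independent with $t\ge c_1t_*$. Suppose that either

- (a) $n\ge c_1\delta^{-2}s\,\ell L^2$, or
- (b) $m\ge(s\ell^4/\delta^2)^{1+\gamma}$ for some $\gamma\in(0,1]$, and $n\ge c_1\gamma^{-1}\delta^{-2}s\,\ell L$.

Then $A\in RIP(S,\delta)$ with probability at least $1-\varepsilon$.

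*Remark 1:* The guarantee attached to (1) is nontrivial only for $z\gtrsim\delta^{-2}$. In that case (1) implies (a) with $\varepsilon=1/p$, up to a constant. Theorem 1 therefore covers the whole range of [1, Theorem 1]. When $S$ is a power of $p$, five logarithms become three under (a) and two under (b).

*Remark 2:* A $t$-wise independent sequence can be generated from $O(t\log p)$ bits. If $m\ge\mu^2S^2\ell/\delta^2$ and $\varepsilon=1/p$, then $O(\log^2p)$ bits suffice for the signs, although $n$ is nearly linear in $S$. One may also use a shift register with $O(t\log p)$ cells, a random irreducible feedback polynomial, and a random initial state. Its output has small bias [16], and is consequently within total variation distance $\varepsilon$ of a $t$-wise independent sequence [17].

When $U$ is known, the signs need not be random. We count real arithmetic and elementary functions at unit cost.

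*Theorem 2:* Suppose that (a) or (b) holds with $L$ replaced by $\log(2m)$. Given $U$, a deterministic algorithm finds, in $e^{O(t_*)}$ operations, a sequence $a$ such that $A\in RIP(S,\delta)$ with probability at least $1-\varepsilon$ over $\Omega$ alone. The cost is polynomial in $p/\varepsilon$ when $m\ge\mu^2S^2\ell/\delta^2$.

The last result shows that the second term of $t_*$ cannot be lowered in general. Let $F_N$ be the unitary Fourier matrix of order $N$.

*Theorem 3:* There are absolute constants $c_2,c_3>0$ with the following property. Let $\mu^2$ be an integer dividing $m$, put $m'=m/\mu^2$, and let $U=I_{\mu^2}\otimes F_{m'}\otimes F_k$, whose coherence is $\mu$ in both senses. Suppose that $k\ge4S^2$, $\delta\le1/4$, $n\ge c_2\mu^2/\delta^2$, and
$$t\le\min\Big\{m',\ c_3\,\frac{\mu^2S^2\log^2(k/S^2)}{\delta^2m}\Big\}.$$
Then some $t$-wise independent sequence gives $A\notin RIP(S,\delta)$ with probability at least $0.9$.

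### D. Organization

Section II proves Theorems 1 and 2. Section III applies them to channel estimation, and Section IV discusses optimality and related work. The appendices prove an auxiliary tail bound and Theorem 3.

## II. PROOF OF THE MAIN RESULTS

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Define
$$v_i(x)=\sqrt m\,(Ux)_{[i]},\qquad f_i(x)=a_{[i]}^Tv_i(x),\qquad X_{ij}=f_i(\mathbf e_j).$$
Then $\|Ax\|_2^2=n^{-1}\sum_{i\in\Omega}|f_i(x)|^2$.

The lemmas concern a fixed *pool* of $M\ge3$ blocks, relabeled $1,\dots,M$. We write $\operatorname{avg}$ for the average over the pool, and assume that $\operatorname{avg}\|v_i(x)\|^2\le2$ for $x\in\mathcal X$. Note that $1\le\log M\le\ell$. Fix a power of two $r_*\le S$, let $r$ range over $1,2,4,\dots,r_*$, and set
$$\Delta^2=\frac{s\ell\log M\log(2S)}{M}+\frac{sS\ell}{r_*M}. \tag{2}$$

The proof has three stages. We show that mixing preserves energy over the pool, that rows with large entries carry little of that energy, and that the latter property can replace bounded entries in a sampling theorem.

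First, we need two tail bounds. Both use the fact that a polynomial of degree at most $t$ in $a$ has the same mean as under independent signs.

*Lemma 1:* Fix $z,z'\in\mathbb C^p$, a set $I$ of blocks, and $1\le u\le t/6$. Put $\beta_i=\|v_i(z)\|\|v_i(z')\|$. Except with probability $e^{-u}$,
$$\Big|\sum_{i\in I}\big(f_i(z)\overline{f_i(z')}-\langle v_i(z),v_i(z')\rangle\big)\Big|\le C\Big(u\sum_{i\in I}\beta_i^2\Big)^{1/2}+Cu\max_{i\in I}\beta_i .$$

*Proof:* For independent signs and $q\ge2$, the Hanson–Wright inequality [18] gives
$$\|a^TBa-\operatorname{tr}B\|_{L_q}\le C\big(\sqrt q\,\|B\|_F+q\|B\|_{\rm op}\big). \tag{3}$$
Here $B$ is block diagonal, with rank-one blocks of norms $\beta_i$. Apply Markov's inequality with an even $q\in[u,u+2]$. The polynomial involved has degree $2q\le t$. ∎

*Lemma 2:* For $i\in I$, let $Z_i$ be a real, mean-zero polynomial of degree at most $D$ in $a_{[i]}$. Let $V=\sum_{i\in I}\mathbb EZ_i^2$, let $u\ge1$, and let $q$ be a positive integer with $2qD\le t$. Except with probability $2u^{-2q}$,
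$$\Big|\sum_{i\in I}Z_i\Big|\le4u\sqrt{qV}+4q\max_{i\in I}|Z_i| .$$

*Proof:* See Appendix A.

These bounds can only handle about $e^t$ events, so we reduce $\mathcal X$ to short sums by Maurey's empirical method, as in [3]. Call the $4p$ vectors $\zeta\sqrt{2S}\,\mathbf e_j$ with $\zeta^4=1$ *atoms*. Every $x\in\mathcal X$ is the mean of a probability distribution $\pi$ on atoms, since $\|\operatorname{Re}x\|_1+\|\operatorname{Im}x\|_1\le\sqrt{2S}$.

Let $\mathcal N_r$ be the set of averages of $r$ atoms. At level $r$, let $z,z'$ be independent averages of $r$ independent draws from $\pi$, and let $\mathbb E_z$ denote expectation over both. Then
$$\mathbb E_z\,f_i(z)\overline{f_i(z')}=|f_i(x)|^2, \tag{4}$$
and likewise for $v_i$. If linear maps $T_1,\dots,T_M$ into Euclidean spaces have norm at most $\rho$ on every atom, the bounded differences inequality and a union bound give
$$\mathbb E_z\max_i\|T_i(z-x)\|^2\le C\rho^2(\log M)/r. \tag{5}$$

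We next sort the blocks by amplitude, an idea taken from [4], [5].

*Lemma 3:* There are families $\mathcal I_r$ of subsets of the pool, not depending on $a$, with $|\mathcal I_r|\le(4p)^{2r}$ and the following property. For each $x\in\mathcal X$, the pool can be partitioned into sets $I_r\in\mathcal I_r$ such that, with $V_r=\sum_{i\in I_r}(\mathbb E_z\|v_i(z)\|^2)^2$,
$$\mathbb E_z\max_{i\in I_r}\|v_i(z)\|^2\le\frac{Cs\log M}{r},\qquad \sum_r\sqrt{r\ell V_r}\le CM\Delta. \tag{6}$$

*Proof:* Put $\tau_r^2=Cs(\log M)/r$ with $C\ge2$ large. By (5), there are $y_r\in\mathcal N_r$ with $\max_i\|v_i(y_r-x)\|\le\tau_r$. Assign $i$ to the first $r<r_*$ for which $\|v_i(y_r)\|>2\tau_r$, and to $r_*$ if there is none. The set $I_r$ is determined by $y_1,y_2,y_4,\dots,y_r$, hence by fewer than $2r$ atoms. Let $\mathcal I_r$ consist of the sets obtained from all such lists of atoms.

On $I_r$ we have $\|v_i(x)\|\le5\tau_r$. For $r>1$ this follows from the preceding test, and for $r=1$ from $\|v_i(x)\|^2\le s$. Together with (5), this proves the first bound.

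Next, $\mathbb E_z\|v_i(z)\|^2\le\|v_i(x)\|^2+h_i/r$, where $h_i=\mathbb E_{\alpha\sim\pi}\|v_i(\alpha)\|^2$ satisfies $h_i\le2s$ and $\operatorname{avg}h_i\le4S$. For $r<r_*$ and $i\in I_r$, we have $h_i/r\le\tau_r^2\le\|v_i(x)\|^2$. Hence
$$V_r\le C\tau_r^2\sum_{i\in I_r}\|v_i(x)\|^2+\mathbf 1_{\{r=r_*\}}\frac{16\,sSM}{r^2}.$$
Cauchy–Schwarz over the $O(\log(2S))$ levels proves the second bound. ∎

Call a set of blocks *$r$-small* if it has at most $r+\ell/\log M$ elements. There are at most $e^{4r\ell}$ such sets.

*Lemma 4:* Suppose that $\Delta\le1$ and $t\ge Cr_*\ell$. Except with probability $e^{-2\ell}$,
$$\big|\operatorname{avg}|f_i(x)|^2-\operatorname{avg}\|v_i(x)\|^2\big|\le C\Delta\qquad(x\in\mathcal X), \tag{7}$$
and, for every $r$, every $z\in\mathcal N_r$, and every $r$-small set $B$,
$$\sum_{i\in B}|f_i(z)|^2\le Cr\ell\max_{i\in B}\|v_i(z)\|^2. \tag{8}$$

*Proof:* Apply Lemma 1 with $u=Cr\ell$ to all $z,z'\in\mathcal N_r$ and all sets that are $r$-small or belong to $\mathcal I_r$. There are $e^{O(r\ell)}$ choices at level $r$, so a union bound applies. Taking $z=z'$ and using $|B|\le u$ gives (8).

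For (7), take $I=I_r$ and average over $z,z'$. By (4) and (6), the error on $I_r$ is at most $C\sqrt{r\ell V_r}+Cs\ell\log M$. These errors sum to at most $CM(\Delta+\Delta^2)$. ∎

Second, we control the large entries. With $r=1$, (8) gives a constant $C_1\ge1$ such that $\sum_{i\in B}|X_{ij}|^2\le C_1\mu^2\ell$ for every $j$ and every $1$-small $B$. It follows that
$$B_j=\{i:|X_{ij}|^2>C_1\mu^2\log M\}$$
has at most $\ell/\log M$ elements. Put $Y_{ij}=X_{ij}\mathbf 1_{\{i\notin B_j\}}$ and $g_i(x)=\sum_jY_{ij}x_j$. The triangle inequality over columns then yields
$$\max_{i,j}|X_{ij}|^2\le C_1\mu^2\ell,\qquad \sum_{i=1}^M|f_i(x)-g_i(x)|^2\le C_1s\ell\quad(x\in\mathcal X). \tag{9}$$

Our substitute for bounded entries is the condition
$$\operatorname{avg}\ e^{|Y_{ij}|^2/K^2}\big(1+|g_i(x)|^2\big)\le C\qquad(1\le j\le p,\ x\in\mathcal X). \tag{10}$$
By (7) and (9), it holds with $K^2=C_1\mu^2\log M$. The next lemma removes this logarithm.

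*Lemma 5:* In the setting of Lemma 4, suppose that $M\ge(s\ell^4)^{1+\gamma}$ with $\gamma\in(0,1]$. Except with an additional probability $e^{-2\ell}$, condition (10) holds with $K^2=C\mu^2/\gamma$.

*Proof:* Take $K^2=\max\{2C_1,8e^3\}\mu^2/\gamma$. Every exponential weight in (10) is at most $W=\exp(C_1\mu^2(\log M)/K^2)$. We have
$$W\le M^{\gamma/2},\qquad Ws\ell^4\le M.$$
Fix $j$, and define
$$w_{i,d}=\frac{|X_{ij}|^{2d}}{K^{2d}\,d!},\qquad W_d=\frac{(\log W)^d}{d!}.$$
For $i\notin B_j$,
$$w_{i,d}\le W_d,\qquad e^{|Y_{ij}|^2/K^2}\le2\sum_{0\le d\le\ell}w_{i,d}. \tag{11}$$
The second inequality is Markov's inequality for a Poisson variable of mean at most $\log W\le\ell/2$.

Let $1\le d\le\ell$. Under independent signs, Khintchine's inequality gives $\|w_{i,d}\|_{L_4}\le(8e\mu^2/K^2)^d\le e^{-2d}$. Hölder's inequality then gives
$$\|w_{i,d}f_i(z)\overline{f_i(z')}\|_{L_2}\le8e^{-2d}\|v_i(z)\|\|v_i(z')\|. \tag{12}$$
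Since the degrees involved are at most $t$, (12) also holds for our signs.

Let $Z_i$ be $w_{i,d}\operatorname{Re}(f_i(z)\overline{f_i(z')})$ minus its mean over $a$. Its degree is at most $4d$. Apply Lemma 2 with
$$u=e^d,\qquad q=\lceil Cr\ell/d\rceil .$$
This requires only $O(r\ell)$-wise independence, and the failure probability is at most $2e^{-2Cr\ell}$. For $C$ large, the conclusion therefore holds simultaneously for all $j,d,r$, all $z,z'\in\mathcal N_r$, and all index sets $I\setminus B$ with $I\in\mathcal I_r$ and $B$ $r$-small. We also include the variables $Z_i=w_{i,d}-\mathbb Ew_{i,d}$, with $r=1$, on the complements of $1$-small sets.

Now fix $x\in\mathcal X$. Let $B'_r$ consist of the $r$ indices in $I_r$ with the largest $|f_i(x)|$, or all of $I_r$ if it has fewer elements. Jensen's inequality, (8), and (6) give
$$\sum_{i\in B'_r}|f_i(x)|^2\le Cs\ell^2. \tag{13}$$
Thus $|f_i(x)|^2\le Cs\ell^2/r$ on $I'_r=I_r\setminus(B_j\cup B'_r)$. By (5) and (9), also $\mathbb E_z\max_{i\in I'_r}|f_i(z)|^2\le Cs\ell^2/r$. Using (6) and (12) for the subtracted mean, we obtain
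$$\mathbb E_z\max_{i\in I'_r}|Z_i|\le C(W_d+e^{-2d})\,s\ell^2/r .$$

The set $B_j\cup B'_r$ is $r$-small. We may therefore average the conclusion of Lemma 2 on $I'_r$ over $z,z'$, which gives
$$\sum_{i\in I'_r}w_{i,d}|f_i(x)|^2\le8e^{-2d}\sum_{i\in I_r}\|v_i(x)\|^2+Ce^{-d}\sqrt{r\ell V_r}+C(W_d+e^{-2d})s\ell^3 .$$
The sum over $r$ and $1\le d\le\ell$ is at most $CM+CWs\ell^4\le CM$.

The term $d=0$ and the rows in $B_j$, whose weight is one, contribute $O(M)$ by (7). The sets $B'_r$ contribute $O(Ws\ell^3)$ by (13). Replacing $f_i$ by $g_i$ costs a factor of two and an additional $O(Ws\ell)$, by (9). In view of (11), this bounds the part of (10) that contains $|g_i(x)|^2$.

For the remaining part, the second family of variables gives
$$\sum_{i\notin B_j}w_{i,d}\le Me^{-2d}+Ce^{-d}\sqrt{\ell M}+C\ell(W_d+e^{-2d}).$$
This also sums to $O(M)$ over $d$. ∎

Third, we fix the signs and sample the rows. We adapt the entropic descent of [6], in which one relative-entropy budget pays for all amplitude levels. The new features are row-dependent step sizes and a second test, which together accommodate unbounded entries.

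*Lemma 6:* Let $Y$ be any $M\times p$ matrix satisfying (10) with $K\ge1$, and suppose that $K^2S\ell\log M\le n\le M$. For a uniform $n$-element subset $\Omega$ of the pool, except with probability $e^{-2\ell}$,
$$\sup_{x\in\mathcal X}\Big|\frac1n\sum_{i\in\Omega}|g_i(x)|^2-\operatorname{avg}|g_i(x)|^2\Big|\le C\sqrt{\frac{K^2S\ell\log M}{n}} .$$

*Proof:* Put $\sigma=(2SK^2)^{-1/2}$ and $G_i(\alpha)=\sigma g_i(\alpha)$. For a distribution $\nu$ on atoms, define
$$G_i(\nu)=\mathbb E_\nu G_i,\qquad \omega_i(\nu)^2=1+\log\mathbb E_\nu e^{|G_i|^2/2}.$$
By Jensen's inequality, $\mathbb E_\nu\exp(|G_i|^2/2\omega_i(\nu)^2)\le e$. Thus $G_i/\omega_i(\nu)$ is sub-Gaussian under $\nu$, with an absolute constant. If $\pi$ represents $x\in\mathcal X$, condition (10) says that for every atom $\alpha$,
$$\operatorname{avg}\ e^{|G_i(\alpha)|^2}\big(\sigma^2+|G_i(\pi)|^2\big)\le C\sigma^2. \tag{14}$$
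Let $\lambda_b=2^{-b}$, and let $J$ be the least integer with $\lambda_J\le\sigma$. Then $1\le J\le C\log M$.

*Step 1 (descent).* Fix $\pi$, and start with the uniform distribution $\nu$. At each level $b=0,\dots,J$, put $T_{i,b}=\min\{e^{|G_i|^2/2},2^b\}$ and modify $\nu$ until, for every $i$,
$$|G_i(\pi)-G_i(\nu)|\le\lambda_b\,\omega_i(\nu),\qquad \mathbb E_\nu T_{i,b}\le\mathbb E_\pi T_{i,b}+1. \tag{15}$$
A modification multiplies $\nu$ by $e^H$ and renormalizes. It decreases the relative entropy $D(\pi\|\nu)$ by
$$\mathbb E_\pi H-\mathbb E_\nu H-\log\mathbb E_\nu e^{H-\mathbb E_\nu H}.$$

If the first test fails, take $H=c\lambda_b\operatorname{Re}(\zeta G_i)/\omega_i(\nu)$ for a suitable $\zeta$ with $\zeta^4=1$. The decrease is at least $(c/\sqrt2-Cc^2)\lambda_b^2$, and we fix $c$ small. If the second test fails, take $H=-\lambda_b^2T_{i,b}$, which has values in $[-\lambda_b,0]$. By Hoeffding's lemma, the decrease is at least $7\lambda_b^2/8$.

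Initially $D(\pi\|\nu)\le\log(4p)$. The procedure therefore terminates, and the numbers $N_b$ of modifications satisfy $\sum_b\lambda_b^2N_b\le C\ell$.

Let $\nu_b$ be the distribution at the end of level $b$. Record each modification by its row and one of five types, and record the end of each level by a stop symbol. Then $\nu_0,\dots,\nu_b$ can be reconstructed, without knowing $\pi$, from a word of length $\bar N_b=\sum_{b'\le b}(N_{b'}+1)$ over $5M+1$ symbols. Geometric summation gives
$$\sum_b\lambda_b^2\bar N_b\le C\ell. \tag{16}$$

*Step 2 (envelopes).* Put $\omega_{i,b}=\max_{b'\le b}\omega_i(\nu_{b'})$. Since $y\le\min\{y,2^b\}+2^{-b}y^2$ for $y\ge0$, the second test implies
$$e^{\omega_{i,J}^2-1}\le1+\mathbb E_\pi e^{|G_i|^2}+\sum_b2^{-b}\,\mathbb E_{\nu_b}e^{|G_i|^2}. \tag{17}$$
Partition the pool into sets $P_b$ by assigning $i$ to the first $b<J$ with $|G_i(\nu_b)|>2\lambda_b\omega_{i,b}$, and to $J$ otherwise. On $P_b$, the first test gives
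$$|G_i(\pi)|\le6\lambda_b\omega_{i,b},\qquad \lambda_b^2\le\sigma^2+|G_i(\pi)|^2. \tag{18}$$
For $b=0$, we also used $|G_i(\nu_0)|\le\sqrt2\,\omega_i(\nu_0)$.

Define
$$Q_b(\alpha)=\lambda_b^2\operatorname{avg}\ \mathbf 1_{P_b}(i)\big(e^{\omega_{i,b}^2}+e^{|G_i(\alpha)|^2}\big).$$
Round $\mathbb E_\pi Q_b$ up to a multiple $\theta_b$ of $\sigma^2/J$. By (14), (17), and (18),
$$\sum_b\theta_b\le C\sigma^2. \tag{19}$$
In particular, each $\theta_b$ has $O(J)$ possible values. The word through level $b$ determines $P_b$, $\omega_{i,b}$, and $Q_b$.

*Step 3 (one word).* Fix such a word and a value $\theta$. Put $\rho_i=6\lambda_b\omega_{i,b}\mathbf 1_{P_b}(i)$. For distributions $\pi'$ on atoms, let
$$\psi_i(\pi')=\min\{(\operatorname{Re}G_i(\pi'))^2,\rho_i^2\}+\min\{(\operatorname{Im}G_i(\pi'))^2,\rho_i^2\},$$
$$\Gamma=\sup_{\pi':\ \mathbb E_{\pi'}Q_b\le\theta}\Big|\sum_{i\in\Omega}\psi_i(\pi')-n\operatorname{avg}\psi_i(\pi')\Big| .$$
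We discard choices for which the index set of the supremum is empty. For integers $q\ge2$, the inequality $y^q\le q!\,e^y$ gives
$$\operatorname{avg}|\rho_iG_i(\alpha)|^q\le q!\,(6\lambda_b)^q\frac{Q_b(\alpha)}{\lambda_b^2},\qquad \operatorname{avg}\rho_i^{2q}\le q!\,(36\lambda_b^2)^q\frac{\theta}{\lambda_b^2}. \tag{20}$$

Suppose first that the sample consists of independent uniform indices $i_1,\dots,i_n$. Symmetrization and the contraction principle [21] give, with auxiliary independent signs $\epsilon_l$,
$$\mathbb E\Gamma\le C\,\mathbb E\sup_{\pi':\ \mathbb E_{\pi'}Q_b\le\theta}\Big|\sum_l\epsilon_l\rho_{i_l}G_{i_l}(\pi')\Big| .$$
By (20), Bernstein's inequality, and a union bound, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le C$ such that, for every atom,
$$\Big|\sum_l\epsilon_l\rho_{i_l}G_{i_l}(\alpha)\Big|\le\xi\big(\sqrt{nQ_b(\alpha)\ell}+\lambda_b\ell\big).$$
Averaging over $\pi'$ shows that $\mathbb E\Gamma\le C(\sqrt{n\theta\ell}+\lambda_b\ell)$.

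The $l$-th Doob martingale difference of $\Gamma$ has modulus at most $2\rho_{i_l}^2+2\operatorname{avg}\rho_i^2$. Expanding the exponential and using the second bound in (20), we get
$$\log\mathbb Ee^{\kappa\Gamma}\le C\kappa\big(\sqrt{n\theta\ell}+\lambda_b\ell\big)+Cn\kappa^2\lambda_b^2\theta\qquad(0\le\kappa\le c\lambda_b^{-2}).$$
Now $e^{\kappa\Gamma}$ is a convex function of the vector of sample counts. By Hoeffding's comparison theorem [22], its mean does not increase when we sample without replacement. Hence, except with probability $e^{-u}$,
$$\Gamma\le C\Big(\sqrt{n\theta(\ell+\lambda_b^2u)}+\lambda_b\ell+\lambda_b^2u\Big). \tag{21}$$

*Step 4 (summation).* For a word of length $\bar N$, take $u=\bar N\log(10M+2)+C\ell$. The failure probabilities, summed over all words and all $\theta$, total at most $e^{-2\ell}$.

For the words generated by $\pi$, (18) gives $\psi_i(\pi)=\mathbf 1_{P_b}(i)|G_i(\pi)|^2$. Sum (21) over $b$ with $\theta=\theta_b$. By (16), (19), and Cauchy–Schwarz, the total is at most
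$$C\big(\sigma\sqrt{n\ell\log M}+\ell\log M\big).$$
Dividing by $n\sigma^2$ completes the proof. ∎

We can now combine the three stages.

*Proof of Theorem 1:* Since $p\ge n\ge c_1(\log2)^2$, increasing $c_1$ makes $\ell$ as large as we wish. Let
$$M=\min\big\{m,\ \max\{n,\lceil(s\ell/\delta)^8\rceil\}\big\}.$$
Generate $\Omega$ by choosing a uniform pool of $M$ blocks and then a uniform $n$-element subset of the pool.

The numbers $\langle v_i(\mathbf e_j),v_i(\mathbf e_{j'})\rangle$ have modulus at most $\mu^2$, and their average over all $m$ blocks is $\mathbf 1_{\{j=j'\}}$. If $M<m$, Hoeffding's inequality therefore gives, except with probability $e^{-2\ell}$,
$$\sup_{x\in\mathcal X}\big|\operatorname{avg}\|v_i(x)\|^2-1\big|\le Cs\sqrt{\ell/M}\le C\delta/\ell^3. \tag{22}$$
If $M=m$, the left side is zero. Condition on such a pool. Its signs remain $t$-wise independent.

Let $r_*$ be the largest power of two not exceeding $\min\{S,\sqrt{c_1}\,t_*/\ell\}$, so that $t\ge\sqrt{c_1}\,r_*\ell$. Since $t_*M\ge sS\ell^2/\delta^2$, the second term of (2) is at most $2s\ell/M+2\delta^2/\sqrt{c_1}$.

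If $M\ge s\ell^4/\delta^2$, the first term of (2) is at most $2\delta^2/\ell$. Otherwise $M=m$, case (a) holds, and $\log M\le4L$, so that term is at most $4\delta^2/c_1$. Thus $\Delta/\delta$ can be made smaller than any given constant, and Lemma 4 applies.

If $M=n$, then (7) and (22) finish the proof. Otherwise $\log M\le8L$. In case (a), condition (10) holds with $K^2=C_1\mu^2\log M$. In case (b), we have $M\ge(s\ell^4)^{1+\gamma}$, and Lemma 5 gives (10) with $K^2=C\mu^2/\gamma$. In both cases,
$$K^2S\ell(\log M)/n\le C\delta^2/c_1 .$$

Apply Lemma 6. By (9), interchanging $f_i$ and $g_i$ changes the root-mean-square value over either $\Omega$ or the pool by at most $\sqrt{C_1s\ell/n}\le C\delta/\sqrt{c_1}$. Together with (7) and (22), this proves $A\in RIP(S,\delta)$ for $c_1$ large. The total failure probability is at most $4e^{-2\ell}\le\varepsilon$. ∎

*Proof of Theorem 2:* Take the pool to be all $m$ blocks, and choose $r_*$ as above. The preceding estimates hold with $\log(2m)$ in place of $L$. It therefore suffices to find signs satisfying the instances of Lemmas 1 and 2 used in Lemma 4 and, in case (b), Lemma 5. These instances can be listed from $U$, and there are $e^{O(r_*\ell)}=e^{O(t_*)}$ of them.

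Each instance was proved by applying Markov's inequality to one or two nonnegative polynomials. Divide each polynomial by its Markov threshold, omit those that vanish identically, and let $\Psi(a)$ be the sum. Our union bounds show that $\mathbb E\Psi<1$ for independent signs. Any $a$ with $\Psi(a)<1$ satisfies all the instances. Choose the signs one at a time so that the conditional mean of $\Psi$ never increases.

It remains to compute these conditional means. In the notation of Appendix A, each polynomial has the form $|\sum_iZ_i|^q$ with $q$ even, $\mathcal E_q(Z)^2$, or $\mathcal E_q(Z^2)$, and has degree $O(t_*)$. Each $Z_i$ is a polynomial in at most six real linear forms in $a_{[i]}$. The joint moments of these forms fill a table of size $t_*^{O(1)}$, which can be computed by adding one sign at a time. Since the blocks are conditionally independent, the required mean then follows by adding one block at a time. Each conditional mean costs $(pt_*)^{O(1)}$ operations, and the theorem follows because $t_*\ge\log p$. ∎

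## III. APPLICATION: TRAINING FOR SPARSE MULTIPLE-ANTENNA CHANNELS

### A. Problem Setup

Consider the multicarrier channel model of [1, Section III], with $N_T$ transmit antennas and $N_o$ subcarriers. On each of $N_{tr}$ uniformly chosen pilot subcarriers $i$, the transmitter sends the training vector $a_{[i]}/\sqrt{N_T}$.

After normalization, the map from the impulse response at one receive antenna to its observations is a column submatrix of $A$. Here $U=F_{N_o}\otimes\overline{F_{N_T}}$, $m=N_o$, $k=N_T$, and $n=N_{tr}$. In particular, $\mu=1$ and $\ell=\log(N_oN_T/\varepsilon)$.

### B. Pseudorandom and Fixed Training

*Corollary 1:* Suppose that $N_o\ge S^2\ell^6/\delta^3$. The normalized training matrix satisfies $RIP(S,\delta)$ with probability at least $1-\varepsilon$ in either of the following cases:

1. The training signs are $C\ell$-wise independent, and $N_{tr}\ge C\delta^{-2}S\ell\log(2S\ell/\delta)$.
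2. The training signs form the fixed sequence of Theorem 2, computed in polynomial time, and $N_{tr}\ge C\delta^{-2}S\ell\log(2N_o)$.

*Proof:* The hypothesis gives $t_*=\ell$ and the condition on $m$ in (b) with $\gamma=1/2$. Deleting columns preserves the RIP. ∎

The error analysis for the Dantzig selector in [1] is based on the RIP. Under the stated condition on $N_o$, that property is now available with fewer pilots and with a training table that never changes.

## IV. DISCUSSION

We first examine the number of rows. Let $H_m$ be the normalized Walsh–Hadamard matrix, and let $S$ be a power of two with $\min\{S,m/S\}\ge\log^Cm$. By [7], a Bernoulli sample of $cS\log S\log(m/S)$ rows of $H_m$, in expectation, annihilates some $S$-sparse $x'\neq0$ with probability $1-o(1)$. Deleting rows preserves the kernel, so the same holds for a uniform sample of half that size.

For $U=H_m\otimes H_k$, the vector $x'\otimes\mathbf e_1$ then lies in the kernel of $A$ for every generating sequence. Consequently, for fixed $\delta$ and $\gamma$, $\mu=1$, $\varepsilon=1/p$, and $S\ge p^{\gamma}$, the order $S\log^2p$ in case (b) of Theorems 1 and 2 is worst-case optimal. In this regime, mixing costs no more than the worst case of ordinary subsampling. The additional factor $\log p$ discussed in [1, Section IV] is therefore avoidable there, even with limited independence.

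We next examine the independence. Under the hypotheses of Theorem 1, the restriction $t\le m'$ in Theorem 3 follows from the other one. Thus, when $k\ge p^{\gamma}S^2$ for a fixed $\gamma>0$, $\varepsilon=1/p$, and $\delta\le1/4$, the term $\mu^2S^2\ell^2/(\delta^2m)$ has the correct worst-case order in every parameter. We do not claim that the term $\ell$ is necessary, or that the second term is necessary for short blocks.

The ratio of $S^2$ to the number of rows also governs the cost of certifying the RIP of dense random matrices. Koiran and Zouzias [14] obtained the upper bound by passing to smaller supports, and Ding, Kunisky, Wein, and Bandeira [15] obtained a low-degree lower bound from a spiked model. Our use of short averages and of a planted vector follows those ideas. In the present model, the relevant denominator is the number $m$ of available rows. Lemmas 5 and 6 show that almost all of these rows can be discarded without any additional independence.

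Some limitations remain. When $m$ is close to $s$, case (a) has one more factor $L$ than case (b). For $k=1$ and $\mu=1$, we do not improve on [6] at fixed distortion. Finally, choosing $\Omega$ still takes about $\log_2\binom mn$ random bits, so Theorem 2 does not give a fully deterministic RIP matrix.

## APPENDIX A: PROOF OF LEMMA 2

The use of elementary symmetric polynomials under limited independence follows [19], [20]. For a real vector $y$, let $\mathcal E_q(y)$ be the sum of $y_{i_1}\cdots y_{i_q}$ over ordered $q$-tuples of distinct indices, with $\mathcal E_0=1$. Put $b=\max_i|y_i|$. We claim that
$$\Big|\sum_iy_i\Big|\le\max\big\{4qb,\ \sqrt{8q}\,\|y\|_2,\ 2|\mathcal E_q(y)|^{1/q}\big\}. \tag{23}$$

Suppose that the left side exceeds the first two terms, and rescale so that $\sum_iy_i=1$. Newton's identities give, for $1\le j\le q$,
$$\mathcal E_j=\mathcal E_{j-1}+\sum_{h=2}^j(-1)^{h-1}\frac{(j-1)!}{(j-h)!}\,\mathcal E_{j-h}\sum_iy_i^h .$$
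Assume inductively that $0<\mathcal E_{j-h}\le2^{h-1}\mathcal E_{j-1}$. The sum over $h$ then has modulus at most
$$2q\|y\|_2^2\,\mathcal E_{j-1}\sum_{h\ge2}(2qb)^{h-2}\le\tfrac12\mathcal E_{j-1}.$$
Thus $\mathcal E_j\ge\mathcal E_{j-1}/2$. It follows that $\mathcal E_q\ge2^{-q}$, which proves (23).

Write $y^2$ for the entrywise square. Choosing distinct indices successively shows that
$$\mathcal E_q(y^2)\ge\big(\|y\|_2^2-qb^2\big)_+^q. \tag{24}$$
Since $2qD\le t$, we may compute with independent blocks to obtain
$$\mathbb E\big[\mathcal E_q(Z)^2\big]\le q!\,V^q\le(qV)^q,\qquad \mathbb E\big[\mathcal E_q(Z^2)\big]\le V^q .$$
By Markov's inequality, except with probability $2u^{-2q}$, we have $|\mathcal E_q(Z)|^{1/q}\le u\sqrt{qV}$ and $\mathcal E_q(Z^2)^{1/q}\le u^2V$. Substituting into (24) and (23) proves the lemma. ∎

## APPENDIX B: PROOF OF THEOREM 3

We plant a sparse vector that violates the RIP, and then correct the distribution so that it is exactly $t$-wise independent. The correction by duality is in the spirit of O'Donnell and Zhao [23]. Densities and $L_q$ norms refer to uniform independent signs.

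*Planting.* Let $T$ be a uniform $S$-element subset of $\{1,\dots,k\}$. Put $x_T=\mathbf 1_T/\sqrt S$, $v=F_kx_T$, and $\beta=4\delta\le1$. Then
$$\mathcal L(a)=\mathbb E_T\prod_{i=1}^{m'}\big(1+\beta(|a_{[i]}^Tv|^2-1)\big)$$
is a probability density. For $x=\mathbf e_1\otimes\mathbf e_1\otimes x_T\in\mathcal X$,
$$\|Ax\|_2^2=\frac{\mu^2}{n}\sum_{i\in\Omega,\ i\le m'}|a_{[i]}^Tv|^2 .$$

The matrix $\operatorname{Re}(vv^*)$ has trace one and rank at most two, and $\max_l|v_l|^2\le S/k$. Under uniform signs, therefore,
$$\operatorname{Var}|a_{[i]}^Tv|^2=2\Big(\|\operatorname{Re}(vv^*)\|_F^2-\sum_l|v_l|^4\Big)\ge\tfrac12 .$$
Under the planted law, given $T$, the variables $|a_{[i]}^Tv|^2$ with $i\le m'$ are independent. They have mean at least $1+2\delta$ and bounded second moment. The indicators of membership in $\Omega$ are negatively correlated, so $\|Ax\|_2^2$ has mean at least $1+2\delta$ and variance at most $C\mu^2/n$. For $c_2$ large, Chebyshev's inequality shows that the RIP fails with probability at least $0.99$.

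*Low-degree components.* Put $\Xi_i=a_{[i]}a_{[i]}^T-I_k$ and $\mathbf T_d=\mathbb E_T(vv^*)^{\otimes d}$. With the entrywise bilinear pairing, $\mathcal L=1+\sum_{d\ge1}\mathcal L_d$, where
$$\mathcal L_d=\beta^d\sum_{i_1<\dots<i_d\le m'}\langle\mathbf T_d,\Xi_{i_1}\otimes\dots\otimes\Xi_{i_d}\rangle$$
is multilinear and homogeneous of degree $2d$ in $a$.

Let $\lambda=\log(k/S^2)$, and let $O$ be the size of the intersection of two independent copies of $T$. Comparison with a binomial variable [22] gives $\mathbb Ee^{\lambda O}\le(1+Se^\lambda/k)^S\le e$. Since $O^{2d}\le(2d/e\lambda)^{2d}e^{\lambda O}$,
$$\|\mathbf T_d\|_F^2=\mathbb E(O/S)^{2d}\le e\,\big(d/(\lambda S)\big)^{2d}. \tag{25}$$

Fix $1\le d\le t/2$, and put $q=t/d$ and $g=\lfloor m'/d\rfloor$. Choose disjoint $g$-element sets $D_1,\dots,D_d\subseteq\{1,\dots,m'\}$ uniformly, and let $\Xi_D=\sum_{i\in D}\Xi_i$. By the symmetry of $\mathbf T_d$,
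$$\mathcal L_d=\beta^d\binom{m'}{d}g^{-d}\ \mathbb E_{D_1,\dots,D_d}\langle\mathbf T_d,\Xi_{D_1}\otimes\dots\otimes\Xi_{D_d}\rangle,$$
and $\binom{m'}dg^{-d}\le(2e)^d$.

By (3) and $t\le m'$, every matrix $B$ satisfies $\|\langle B,\Xi_{D_1}\rangle\|_{L_q}\le\kappa\|B\|_F$ with $\kappa=C\sqrt{tm'}/d$. Apply this to one independent factor at a time, using Minkowski's inequality in $L_{q/2}$. The pairing with $\mathbf T_d$ then has $L_q$ norm at most $\kappa^d\|\mathbf T_d\|_F$. By (25),
$$\|\mathcal L_d\|_{L_q}\le\Big(\frac{C\delta\sqrt{tm'}}{\lambda S}\Big)^d. \tag{26}$$

*Correction.* Let $P$ be a real polynomial of degree at most $t$. Hypercontractivity gives $\|P\|_{L_2}\le3^t\|P\|_{L_1}$ [24, Chapter 9]. If $q'$ is conjugate to $q=t/d$, interpolation gives $\|P\|_{L_{q'}}\le9^d\|P\|_{L_1}$. Moreover, $P$ is orthogonal to $\mathcal L_d$ for $d>t/2$. Hölder's inequality and (26) therefore imply, for $c_3$ small,
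$$\big|\mathbb E[P(\mathcal L-1)]\big|\le0.1\,\|P\|_{L_1}.$$

By the Hahn–Banach theorem, there is a real function $h$ with $|h|\le0.1$ such that $\mathbb E[Ph]=\mathbb E[P(\mathcal L-1)]$ for all such $P$. Define
$$\mathcal L'=\frac{\mathcal L+0.1-h}{1.1}.$$
Then $\mathcal L'\ge\mathcal L/1.1\ge0$, and $\mathbb E[P\mathcal L']=\mathbb EP$ whenever $\deg P\le t$. Hence $\mathcal L'$ is the density of a $t$-wise independent sequence. Under this density, the RIP fails with probability at least $0.99/1.1=0.9$. ∎

## REFERENCES

[1] W. U. Bajwa, A. M. Sayeed, and R. Nowak, "A restricted isometry property for structurally-subsampled unitary matrices," in *Proc. Allerton Conf.*, 2009.

[2] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Inf. Theory*, 2006.

[3] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.*, 2008.

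[4] J. Bourgain, "An improved estimate in the restricted isometry problem," in *Geometric Aspects of Functional Analysis*, 2014.

[5] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768.

[6] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[7] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," arXiv:1903.12135.

[8] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," arXiv:0902.0026.

[9] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Commun. Pure Appl. Math.*, 2014.

[10] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," arXiv:1411.7630.

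[11] A. Harms, W. U. Bajwa, and R. Calderbank, "A constrained random demodulator for sub-Nyquist sampling," arXiv:1204.0839.

[12] A. S. Bandeira, M. Fickus, D. G. Mixon, and J. Moreira, "Derandomizing restricted isometries via the Legendre symbol," arXiv:1406.4089.

[13] S. Rao, "Satisfying the restricted isometry property with the optimal number of rows and slightly less randomness," arXiv:2311.07889.

[14] P. Koiran and A. Zouzias, "Hidden cliques and the certification of the restricted isometry property," *IEEE Trans. Inf. Theory*, 2014.

[15] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," arXiv:2005.11270.

[16] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost k-wise independent random variables," *Random Struct. Algorithms*, 1992.

[17] N. Alon, O. Goldreich, and Y. Mansour, "Almost k-wise independence versus k-wise independence," *Inf. Process. Lett.*, 2003.

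[18] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[19] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, 1995.

[20] P. Gopalan and A. Yehudayoff, "Concentration for limited independence via inequalities for the elementary symmetric polynomials," *Theory Comput.*, 2020.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963, Theorem 4. For the vector-valued form, see D. Gross and V. Nesme, arXiv:1001.2738.

[23] R. O'Donnell and Y. Zhao, "On closeness to k-wise uniformity," arXiv:1806.03569.

[24] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.
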